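\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}

\begin{document}
\title{\textbf{Optimal Byzantine Attacks on One-Bit Decisions in Tree Topologies: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit distributed detection in a tree whose nodes make one-bit decisions at a common operating point and whose Byzantine nodes may flip the bits they handle. Kailkhura, Brahma, Han and Varshney showed that the Byzantines can blind the fusion center (FC) exactly when they cover at least half of the nodes. They also showed that, below this threshold, flipping every bit minimizes the Kullback--Leibler divergence of a received bit. Their proof of optimality determines the signs of three derivatives through separate chains of inequalities. We replace it with one linear identity and the two-term log-sum inequality. The identity says that the outcome of flipping every bit can be obtained from the outcome of any other strategy by occasionally overwriting the received bit. The argument also gives a quantitative gap between the optimal strategy and the others. A second identity shortens the analysis of their topology design algorithm when some admissible tree cannot be blinded.
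\end{abstract}

\section{Introduction}
In distributed detection, sensors reduce their observations to local decisions, from which a fusion center (FC) chooses between two hypotheses~\cite{Varshney}. When the sensors form a tree, a decision is relayed by all the ancestors of the node that made it. A compromised node, or Byzantine, can then falsify the decisions of its whole subtree, and is said to \emph{cover} that subtree.

Two questions arise. How much of the network must be covered before a received bit becomes useless? If less is covered, which falsification strategy does the most harm? Kailkhura, Brahma, Han and Varshney answered both in~\cite{Tree}, taking the Kullback--Leibler divergence (KLD) of a received bit as the performance metric. If honest and Byzantine nodes have the same detection performance, the threshold is one half, and below it the Byzantines should flip every bit. We call this strategy the \emph{all-flip attack}. The purpose of this paper is to prove its optimality in a few lines.

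\subsection{Related Work}
For the parallel topology, Marano, Matta and Tong~\cite{Marano} studied Byzantines that know the true hypothesis, and Rawat \emph{et al.}~\cite{Rawat} studied Byzantines that rely on their own observations. Nadendla, Han and Varshney~\cite{Mary} treated $M$-ary data, restricting the attacker to a symmetric family of strategies below the blinding threshold.

In~\cite{Tree}, the optimality proof has two stages. Lemma~1 of that paper reduces the problem to symmetric strategies by differentiating the KLD in each flipping probability. Theorem~2 then differentiates along the diagonal. Each of the three signs is found through ratio estimates and bounds on the logarithm. The sequel~\cite{Sequel} allows strategies that depend on the level and keeps the same two stages. In~\cite{Chernoff}, the analogous theorem for Chernoff information is also proved by differentiation, and~\cite{Bayes} studies the Bayesian problem with finitely many sensors. The proofs in~\cite{Tree,Sequel} are the simplest earlier ones that we know for the KLD theorem.

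The tools used below are classical. Comparing two experiments by simulating one from the other is Blackwell's idea~\cite{Blackwell}. That an input-independent component of a channel contracts divergences is the Doeblin minorization argument; see~\cite[Remark~3.2]{Raginsky} and~\cite{Makur}. The description of an attack by its end-to-end flipping probabilities appears in~\cite{Sequel}, and our derivation of the blinding threshold is essentially the one in~\cite{Sequel,Chernoff}. What we add is the explicit decomposition~\eqref{key}, which lets these tools settle the optimal attack directly.

\subsection{Main Contributions}
We work in the model of Theorems~1 and~2 of~\cite{Tree}, where all nodes share an operating point $0\le P_{fa}<P_d\le 1$. No result of~\cite{Tree} is used in our proofs.
\begin{itemize}
\item We give a short proof that the all-flip attack minimizes the KLD when fewer than half of the nodes are covered. It compares an arbitrary strategy with the all-flip attack in one step, with no reduction to symmetric strategies.
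\item In the same region, this comparison bounds the ratio of the two KLDs and shows that the minimizer is unique if any node is covered. It also shows that the optimal KLD decreases with the covered fraction.
\item We derive both monotonicity properties behind the topology design algorithm of~\cite{Tree} from a single formula. This proves the algorithm optimal whenever some admissible tree cannot be blinded.
\end{itemize}

Section~\ref{model} recalls the model. Section~\ref{attack} contains the proof of the main result. Section~\ref{design} treats topology design, and Section~\ref{conclusion} closes the paper.

\section{System Model}
\label{model}
The network is the perfect $a$-ary tree $T(K,a)$ of depth $K\ge2$, with $a\ge2$ and the FC at the root. Level $k$ has $N_k=a^k$ nodes, of which $B_k$ are Byzantine. We write $N=\sum_{k=1}^K N_k$ and $\alpha_k=B_k/N_k$.

\subsection{Distributed detection in a tree topology}
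Every node makes a decision $v\in\{0,1\}$ between the hypotheses $H_0$ and $H_1$, and this bit is relayed to the FC over noiseless links. Let $p_{j,h}=P(v=j\mid H_h)$. Honest and Byzantine nodes have the same operating point,
\[
p_{1,0}=P_{fa},\qquad p_{1,1}=P_d,\qquad 0\le P_{fa}<P_d\le1 .
\]
The FC does not know the origin of a received bit, and regards it as uniformly distributed over the $N$ nodes.

\subsection{Byzantine attack model}
Honest nodes never change a bit. A Byzantine changes a $1$ into a $0$ with probability $P^B_{0,1}$ and a $0$ into a $1$ with probability $P^B_{1,0}$, both for its own decision and for those it relays. A strategy is a pair $(P^B_{0,1},P^B_{1,0})\in[0,1]^2$, and the all-flip attack is $(1,1)$.

No path to the root contains two Byzantines. The covered subtrees are therefore disjoint, and the fraction of covered nodes is
\begin{equation}
\label{t}
t=\frac1N\sum_{k=1}^K\frac{B_k}{N_k}\sum_{i=k}^K N_i .
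\end{equation}
A bit meets a Byzantine with probability $t$. Hence the probability $e_j$ that a decision $1-j$ reaches the FC as $j$ is given by
\[
e_0=tP^B_{0,1},\qquad e_1=tP^B_{1,0}.
\]
Under $H_h$, a received bit equals $j$ with probability $(1-e_{1-j})p_{j,h}+e_j(1-p_{j,h})$, that is,
\begin{equation}
\label{pi}
\pi_{j,h}=s\,p_{j,h}+e_j,\qquad\text{where } s=1-e_0-e_1 .
\end{equation}

\subsection{Performance metric}
The attacker seeks to minimize the KLD of a received bit, which we view as a function of $e=(e_0,e_1)$:
\[
D(e)=\sum_{j\in\{0,1\}}\pi_{j,1}\log\frac{\pi_{j,1}}{\pi_{j,0}} .
\]
Logarithms are natural, $0\log(0/y)=0$ for $y\ge0$, and $x\log(x/0)=\infty$ for $x>0$. The KLD is nonnegative, and it vanishes exactly when the two distributions coincide~\cite[Theorem~2.6.3]{Cover}. In that case the FC is called \emph{blind}.

\section{Optimal Byzantine Attack}
\label{attack}
By~\eqref{pi},
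\begin{equation}
\label{diff}
\pi_{1,1}-\pi_{1,0}=s\,(P_d-P_{fa}).
\end{equation}
So the FC is blind exactly when $s=0$, that is, when $t(P^B_{0,1}+P^B_{1,0})=1$. The sum in parentheses ranges over $[0,2]$, which proves the following theorem.

\begin{theorem}[{\cite[Theorem~1]{Tree}}]
\label{blind}
In the model of Section~\ref{model}, some strategy blinds the FC if and only if $t\ge1/2$, or equivalently
\[
\sum_{k=1}^K\frac{B_k}{N_k}\sum_{i=k}^K N_i\ge\frac N2 .
\]
\end{theorem}

Below the threshold we use one scalar inequality, a two-term case of the log-sum inequality:
\begin{equation}
\label{logsum}
(x+q)\log\frac{x+q}{y+q}\le x\log\frac xy\qquad\text{for all } x,y,q\ge0 .
\end{equation}
Indeed, the left side tends to the right side as $q\downarrow0$, and its derivative in $q>0$ is $\log\rho+1-\rho\le0$, where $\rho=(x+q)/(y+q)$.

The next lemma compares two attacks. Primed symbols refer to $e'=(e_0',e_1')$.

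\begin{lemma}
\label{compare}
Suppose that $0\le e_j\le e_j'$ for $j=0,1$ and that $s'=1-e_0'-e_1'>0$. Then
\[
D(e')\le\frac{s'}{s}\,D(e).
\]
If in addition $e\ne e'$ and $e_0',e_1'>0$, then $D(e')<D(e)$.
\end{lemma}
\begin{proof}
Put $\lambda=s'/s\in(0,1]$ and $q_j=e_j'-\lambda e_j\ge0$. By~\eqref{pi},
\begin{equation}
\label{key}
\pi'_{j,h}=\lambda\,\pi_{j,h}+q_j .
\end{equation}
Since $q_j$ does not depend on $h$, inequality~\eqref{logsum} gives
\[
D(e')=\sum_j(\lambda\pi_{j,1}+q_j)\log\frac{\lambda\pi_{j,1}+q_j}{\lambda\pi_{j,0}+q_j}
\le\sum_j\lambda\pi_{j,1}\log\frac{\pi_{j,1}}{\pi_{j,0}}=\lambda D(e).
\]
Under the additional assumptions, $\lambda<1$. Also, $D(e')$ is positive by~\eqref{diff} and finite because $\pi'_{j,0}\ge e'_j>0$. Thus $D(e)\ge D(e')/\lambda>D(e')$.
\end{proof}

The main result, Theorem~2 of~\cite{Tree}, follows in a quantitative form.

\begin{theorem}
\label{main}
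In the model of Section~\ref{model}, let $t<1/2$. Then every strategy satisfies
\[
D(t,t)\le\frac{1-2t}{1-t(P^B_{0,1}+P^B_{1,0})}\;D\big(tP^B_{0,1},\,tP^B_{1,0}\big).
\]
In particular, $(P^B_{0,1},P^B_{1,0})=(1,1)$ minimizes the KLD, and it is the only minimizer if $t>0$.
\end{theorem}
\begin{proof}
Every strategy has $e_0,e_1\le t$. Apply Lemma~\ref{compare} with $e'=(t,t)$.
\end{proof}

As an illustration, take $P_d=0.8$, $P_{fa}=0.2$ and $t=0.4$, the values used in~\cite{Tree}. The strategy $(1,0)$ gives $(\pi_{1,1},\pi_{1,0})=(0.48,0.12)$. The all-flip attack gives
\[
(0.56,\,0.44)=\tfrac13\,(0.48,\,0.12)+(0.4,\,0.4),
\]
which is~\eqref{key} with $\lambda=1/3$ and $q_1=0.4$. The KLD must therefore drop by a factor of at least three. It drops from about $0.392$ to about $0.029$.

The reduction to symmetric strategies~\cite[Lemma~1]{Tree} was not needed. For $0<t<1/2$ it is the case $e'=(tp,tp)$, $0<p\le1$, of Lemma~\ref{compare}. Another choice of $e$ and $e'$ describes the dependence on $t$.

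\begin{lemma}[{\cite[Lemma~2]{Tree}}]
\label{cover}
The minimum KLD $D^*(t)$ is continuous, strictly decreasing and convex on $[0,1/2)$. Here $D^*(0)=\infty$ if $P_{fa}=0$.
\end{lemma}
\begin{proof}
By Theorem~\ref{main}, $D^*(t)=D(t,t)$, which is continuous as a function with values in $[0,\infty]$. For $t<t'<1/2$, Lemma~\ref{compare} gives $D(t',t')<D(t,t)$. Convexity follows as in~\cite{Tree}: the distributions~\eqref{pi} are affine in $t$, and the KLD is jointly convex in its two arguments~\cite[Theorem~2.7.2]{Cover}.
\end{proof}

We end this section with two consequences for related models.

\emph{Level-dependent strategies.} In~\cite{Sequel}, operating points and strategies may vary with the level, and each level has its own KLD. Bits from level $k$ obey~\eqref{pi} with $e_0,e_1\le t_k=\alpha_1+\cdots+\alpha_k$, and equality holds when all Byzantines flip every bit. The inequality $D(e')\le\lambda D(e)$ has the same proof when the two hypotheses are interchanged. So the all-flip attack minimizes the KLD, taken in either order, at every level with $t_k<1/2$.

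\emph{Other performance metrics.} Summing~\eqref{key} over $j$ gives $\lambda+q_0+q_1=1$. The identity thus describes a random operation: keep the received bit with probability $\lambda$, and overwrite it by $j$ with probability $q_j$. Suppose that $t<1/2$, that the received bits are conditionally independent and identically distributed, and that the FC knows $e$. By applying the operation independently to each bit, with $e'=(t,t)$, the FC reproduces the joint law of its data under the all-flip attack. Any pair of error probabilities achievable against that attack is therefore achievable, by a randomized test, against every strategy. In particular, the all-flip attack maximizes the minimum Bayes error for every number of bits. Hence it also minimizes the exponent of that error, the Chernoff information, in agreement with~\cite{Chernoff,Bayes}.

\section{Robust Topology Design}
\label{design}
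In view of Lemma~\ref{cover}, the designer in~\cite{Tree} chooses the tree so as to minimize the fraction of nodes that an attacker with a limited budget can cover.

\subsection{Robust Perfect $a$-ary Tree Topology Design}
A node at level $k$ has a cost $c_k>0$ that depends only on $k$. It covers the fraction
\[
w_k(K,a)=\frac{1+a+\cdots+a^{K-k}}{a+a^2+\cdots+a^K}
\]
of the network. The value of the attacker's problem in~\cite{Tree} is
\[
F(K,a)=\max\Big\{\sum_{k=1}^K w_kB_k\;:\;B_k\in\{0,\dots,a^k\},\ \sum_{k=1}^Kc_kB_k\le C^{attacker}\Big\}.
\]
Since $N<2a^K$, we have
\begin{equation}
\label{half}
a^kw_k\ge a^K/N>1/2 .
\end{equation}
If $F(K,a)<1/2$, it follows that every affordable $\{B_k\}$ has $\sum_k\alpha_k<1$. Its Byzantines can then be placed level by level with no two on one path, as the model requires.

The designer minimizes $F$ over the \emph{admissible} pairs $(K,a)$. These are the integer pairs with
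\[
K\ge K_{min},\qquad a_{min}\le a\le a_{max},\qquad \sum_{k=1}^Ka^k\ge N_{min},\qquad\sum_{k=1}^Kc_ka^k\le C^{network},
\]
where $K_{min},a_{min}\ge2$. The next lemma corresponds to Lemmas~3 and~4 of~\cite{Tree}. There, the condition $F<1/2$ is imposed through the choice of $a_{min}$.

\begin{lemma}
\label{mono}
For $K,a\ge2$, we have $F(K+1,a)\ge F(K,a)$. If $F(K,a)<1/2$, then $F(K,a+1)\le F(K,a)$, with strict inequality unless $F(K,a)=0$.
\end{lemma}
\begin{proof}
Division gives
\[
\frac1{w_k(K,a)}=a+\frac{a^2+\cdots+a^k}{1+a^{-1}+\cdots+a^{-(K-k)}},
\]
where the numerator is zero for $k=1$. Hence $w_k$ is nondecreasing in $K$ and strictly decreasing in $a$.

Any attack on $T(K,a)$ is available in $T(K+1,a)$ with $B_{K+1}=0$, which proves the first claim. For the second, let $\{B_k\}$ be optimal for $T(K,a+1)$. If $B_k\ge a^k$ for some $k$, the attacker could afford all of level $k$ in $T(K,a)$, and~\eqref{half} would give $F(K,a)>1/2$. So $\{B_k\}$ is available in $T(K,a)$. If it is nonzero, its value there is strictly larger. If it is zero, then $F(K,a+1)=0$.
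\end{proof}

\subsection{Algorithm for the Design Problem}
Algorithm~1 of~\cite{Tree} examines $K=K_{min},K_{min}+1,\dots$ in turn. At each depth it takes the largest $a\in[a_{min},a_{max}]$ that meets the designer's budget, and reports infeasibility if there is none. It returns $(K,a)$ as soon as this tree has at least $N_{min}$ nodes.

\begin{lemma}
The algorithm returns an admissible pair $(K^*,a^*)$ whenever one exists. If some admissible pair has $F<1/2$, then $(K^*,a^*)$ minimizes $F$ over all admissible pairs.
\end{lemma}
\begin{proof}
Let $(K,a)$ be admissible. The degree $a$ meets the budget at every depth up to $K$, so at these depths the algorithm selects a degree of at least $a$. It therefore returns an admissible pair with $K^*\le K$ and $a^*\ge a$. If $F(K,a)<1/2$, repeated use of Lemma~\ref{mono} gives
\[
F(K^*,a^*)\le F(K^*,a)\le F(K,a)<1/2 .
\]
So if one such pair exists, $(K^*,a^*)$ is at least as good as every admissible pair with $F<1/2$, and better than all the others.
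\end{proof}

\section{Conclusion}
\label{conclusion}
When all nodes share an operating point and fewer than half are covered, the bit received under the all-flip attack is distributed as a randomly overwritten copy of the bit received under any other strategy. This fact and the log-sum inequality prove the optimal attack theorem of~\cite{Tree}, together with a quantitative gap. The tree enters the proof only through the covered fraction $t$. The common operating point is needed for~\eqref{pi}, and we make no claim about the optimal attack when honest and Byzantine detectors differ.

\end{document}
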